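# The Sample Complexity of Private Synthetic Data, Class by Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of differentially private query release and synthetic data generation for every finite class $\mathcal D$ of counting queries and every accuracy $\epsilon\le 1/100$. The bounds match up to a factor polynomial in $\log|\mathcal D|$ and in the logarithms of the accuracy and privacy parameters. This factor does not depend on the domain. The answer is a single combinatorial dimension: the largest value of $\gamma n/(\epsilon\sqrt{\log|Y|})$ such that the distributions on some subdomain $Y$ shatter $n$ queries with margin $\gamma\ge\epsilon$. Earlier characterizations were restricted to average error or to very high accuracy. Those covering every accuracy also lost a power of the logarithm of the domain size, which can be polynomial in $|\mathcal D|$.

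## 1 Introduction

Private synthetic data is meant to replace a sensitive dataset for the purposes of a class $\mathcal D$ of queries $q:\mathcal X\to\{0,1\}$ [4]. The algorithm must be differentially private, and its output must be close to the data in the metric

$$\mathrm{IPM}_{\mathcal D}(p,p')=\sup_{q\in\mathcal D}|p(q)-p'(q)|,\qquad p(q)=\mathbb E_{x\sim p}\,q(x).$$

Bousquet, Livni and Moran [6] asked for which classes this is possible, and showed that they are the classes with a private proper agnostic learner. These are now known to be the classes of finite Littlestone dimension [2, 7, 15]. Here we study the quantitative question: given $\mathcal D$ and $\epsilon$, how many records are needed? For finite classes this is a long-standing problem of differential privacy, listed as open in Vadhan's survey [25]. We answer it up to polylogarithmic factors.

Much is known about the *hardest* class of a given size. Private multiplicative weights [18] needs $\tilde O(\sqrt{\log|\mathcal X|}\log|\mathcal D|/\epsilon^2)$ records, and some classes require this many [9, 21]. See [14] for recent progress under pure privacy. These bounds can be far from the truth for a particular class.

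The study of individual classes goes back to Hardt and Talwar [19]. For maximum error, the answer is known when the dataset is large or $\epsilon$ is small enough in terms of the class [23, 13]. For *average* error, Nikolov, Talwar and Zhang [23] and Nikolov [22] treat every dataset size, but lose a power of $\log|\mathcal X|$. This loss is substantial: for $k$ one-way marginals, $\sqrt{\log|\mathcal X|}=\sqrt k$ is the entire cost of privacy. Błasiok, Bun, Nikolov and Steinke [3] avoid it for average error, but lose a power of $1/\epsilon$. To our knowledge, no characterization for maximum error at every accuracy was known, even allowing powers of $\log|\mathcal X|$.

Like [6], we use a sequential game between a generator and a private discriminator. Our game is used to find a *compression* of the records. The main technical result says that records described by $d$ bits can be replaced by records described by $d/2$ bits, so that the change in the query answers can be released at nearly optimal cost. Repeating this step removes the dependence on the domain. The matching lower bound is a short fingerprinting argument that applies to any shattered set.

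## 2 Preliminaries

Logarithms are to base 2, except for $\ln$. Entropy and mutual information are measured in nats.

**Differential privacy.** Two samples in $\mathcal X^m$ are neighbours if they differ in one entry. An algorithm $M$ is $(\alpha,\beta)$-private if $\Pr[M(S)\in E]\le e^\alpha\Pr[M(S')\in E]+\beta$ for all neighbours $S,S'$ and all events $E$. We assume $0<\alpha\le1$ and $0<\beta<1$.

**Sanitization.** Let $p_S$ be the empirical distribution of $S$. A *sanitizer* outputs a function $\mathrm{Est}:\mathcal D\to[0,1]$. Its *error* is

$$\max_S\ \mathbb E\max_{q\in\mathcal D}|\mathrm{Est}(q)-p_S(q)|.$$

Replacing $\mathrm{Est}$ by the distribution whose answers are closest to it at most doubles the error. We may therefore require a sanitizer to output synthetic data.

**Synthetic data generators.** A *DP-SDG* is a private algorithm that receives an i.i.d. sample from an unknown $p_{real}$ and outputs a distribution $p_{syn}$. Its error is the supremum over $p_{real}$ of $\mathbb E\,\mathrm{IPM}_{\mathcal D}(p_{syn},p_{real})$.

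## 3 Problem Setup

Fix a class $\mathcal D\subseteq\{0,1\}^{\mathcal X}$ of $k$ queries, not all constant, on an arbitrary domain. Identify each point $x$ with its vector of answers $(x_q)_{q\in\mathcal D}$, so that $\mathcal X\subseteq\{0,1\}^k$. The answer vectors of distributions on $Y\subseteq\mathcal X$ form the convex hull $\mathrm{conv}(Y)$, and $\mathrm{IPM}_{\mathcal D}$ becomes the $\ell_\infty$ distance.

**Definition 1 (Shattering).** Queries $q_1,\dots,q_n$ are *$\gamma$-shattered on $Y$* if there are numbers $c_1,\dots,c_n$ such that for every $\sigma\in\{\pm1\}^n$ some distribution $p$ on $Y$ satisfies $\sigma_i(p(q_i)-c_i)\ge\gamma$ for all $i$. The largest such $n$ is denoted $\mathrm{fat}_\gamma(Y)$.

This is the usual fat-shattering dimension of $\mathrm{conv}(Y)$.

**Definition 2 (Synthetic dimension).** For $0<\epsilon\le1/2$,

$$\mathrm{Sdim}_\epsilon(\mathcal D)=\sup_{Y\subseteq\mathcal X,\ |Y|\ge2}\ \sup_{\gamma\ge\epsilon}\ \frac{\gamma}{\epsilon}\cdot\frac{\mathrm{fat}_\gamma(Y)}{\sqrt{\log|Y|}}.$$

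A nonconstant query is $\frac12$-shattered on two points, so $1/(2\epsilon)\le\mathrm{Sdim}_\epsilon\le k/\epsilon$.

## 4 Results

**Theorem 1 (Characterization of the sample complexity).** There is an absolute constant $C$ such that the following hold for every $\mathcal D$ and every $\epsilon\le1/100$.

1. There is an $(\alpha,\beta)$-private sanitizer with error at most $\epsilon$ whenever
$$m\ge\frac{\mathrm{Sdim}_\epsilon(\mathcal D)}{\alpha}\cdot\log^C\frac{k}{\epsilon\alpha\beta}.$$
2. Every $(\alpha,\beta)$-private sanitizer with error at most $\epsilon$ and $\beta\le\epsilon/(16m)$ has
$$m\ge\frac{\mathrm{Sdim}_\epsilon(\mathcal D)}{\alpha}\cdot\log^{-C}\frac k\epsilon.$$

Both statements hold for DP-SDGs with $\mathrm{Sdim}_\epsilon/\alpha$ replaced by $\mathrm{Sdim}_\epsilon/\alpha+1/\epsilon^2$.

Theorem 1 follows from two more precise bounds.

**Theorem 2 (Quantitative bounds).**

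1. Let $\epsilon\le1/12$ and $m\ge\mathrm{Sdim}_\epsilon/\alpha$. There is an $(\alpha,\beta)$-private sanitizer with error at most
$$\epsilon\sqrt{\frac{\mathrm{Sdim}_\epsilon}{\alpha m}}\cdot\log^C\frac{3km}{\beta}.$$
2. Suppose $n\ge1$ queries are $\gamma$-shattered on $Y$, where $\gamma\ge8\epsilon$. Suppose an $(\alpha,\beta)$-private algorithm with $\beta\le\epsilon/(16m)$ answers them with expected root-mean-square error at most $\epsilon$ on every sample. Then
$$m\ge\frac{\gamma n}{128\,\alpha\epsilon\sqrt{\log|Y|}}.$$
The same bound holds if the error is measured against $p_{real}$.

**Examples.** For one-way marginals, all $k$ queries are $\frac12$-shattered on $Y=\{0,1\}^k$. Item 2 gives the familiar bound $\Omega(\sqrt k/(\alpha\epsilon))$.

For any class, choosing $\sigma$ at random in Definition 1 gives $\gamma n\le\mathbb E\max_{x\in Y}\sum_i\sigma_ix_{q_i}\le\sqrt{2n\ln|Y|}$. Hence $\mathrm{Sdim}_\epsilon\le2\sqrt{\log|\mathcal X|}/\epsilon^2$, which recovers the rate of private multiplicative weights.

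**Maximum error versus average error.** The lower bound uses only root-mean-square error, while the upper bound controls every query. This yields a boosting theorem.

**Corollary 1.** Let $\epsilon\le1/100$ and $\beta\le\epsilon/(16m)$. Suppose every subclass of $\mathcal D$ can be answered $(\alpha,\beta)$-privately from $m$ records with expected root-mean-square error $\epsilon$. Then $\mathcal D$ has an $(\alpha,\beta)$-private sanitizer with error $\epsilon$ on $m\log^{O(1)}(k/(\epsilon\alpha\beta))$ records.

**Towards infinite classes.** Some dependence on $k$ must remain in Theorem 1. For thresholds on $k$ points, the witnesses $c_i$ of a shattered set are $2\gamma$ apart, so $\mathrm{Sdim}_\epsilon\le1/\epsilon$. Yet the sample complexity grows at least as $\log^*k$ [8]. We do not resolve the following.

**Question 1.** Can $\log k$ in Theorem 1 be replaced by the Littlestone dimension of $\mathcal D$?

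## 5 Discussion

Lower bounds for approximate privacy have come mainly from two sources. Reconstruction and discrepancy arguments use few distinct records, while fingerprinting arguments use exponentially many. In Definition 2 these are the two extremes $|Y|=\mathrm{poly}(n)$ and $|Y|=2^n$. Theorem 1 says that, up to polylogarithmic factors, these obstructions and the ones between them are the only ones.

The same holds for algorithms. Once the records are suitably decomposed, correlated Gaussian noise and multiplicative weights suffice for every finite class. Our proof finds the decomposition by exhaustive search, so, as in [6], the result concerns samples and not running time.

## 6 Technical overview: halving the description of a record

Let $m_0=\mathrm{Sdim}_\epsilon$, take $\alpha=1$, and ignore logarithms. We aim to estimate the sum of about $m_0$ records within $\Gamma\approx\epsilon m_0$ in every coordinate. Suppose the records lie in a public set $Y$ of size $2^d$. For every distribution $\mu$ on $Y$, we show that most points can be written as

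$$x=\pi(x)+u(x)+v(x).$$

The map $\pi$ takes only $2^{d/3}$ values. The sum of the $u$-parts can be released with Gaussian noise. The $v$-parts have small entries and small variance under $\mu$, so multiplicative weights can release their sum. We then recurse on the records $\pi(x)$.

To obtain the decomposition, we reveal a sequence of very noisy bits about a random $x\sim\mu$. Each bit is correlated with a new query and uncorrelated with all earlier queries. The correlations form a triangular matrix. If the process runs for too long, its determinant forces a projection of $\mathrm{conv}(Y)$ to have large volume, contradicting the definition of $\mathrm{Sdim}$. When the process stops, little has been revealed and the remaining uncertainty is nearly of low rank.

The decomposition depends on $\mu$, and the distribution of the data is secret. The sequential game deals with this. The generator proposes $\mu$, and the discriminator tests whether the corresponding $v$-parts are also small on the data.

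Several ingredients come from earlier work. The game adapts the relative-error mechanism PREM of Ghazi et al. [16] to queries that depend on the current model, and its privacy analysis follows [17]. The noisy bits are a linear-tilt localization in the sense of [11]. Separating a low-rank part from a small remainder follows [23]. Our iterative removal of heavy tails is in the spirit of [5], and the final compression is rejection sampling as in [20]. The lower bound is a score attack with exponential tilts [10, 21]. We add a reparametrization that removes the need to bound the covariance of the tilted distributions.

## 7 Proofs

### 7.1 Preliminaries

We use post-processing, basic and advanced composition, and the Laplace and Gaussian mechanisms [12]. We also need two classical results.

**Lemma 1 ([1]).** For $0<\gamma\le1$, the set $\mathrm{conv}(Y)$ can be covered by $N$ cubes of $\ell_\infty$-radius $\gamma$, where $\log N=O\big(\mathrm{fat}_{\gamma/4}(Y)\log^2(2k/\gamma)\big)$.

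**Lemma 2 (Pisier's bound on the Rademacher projection; see [24]).** Let $F$ map $\{\pm1\}^n$ into the unit ball of an $n$-dimensional normed space. Let $h$ be uniform on $\{\pm1\}^n$ and put $\hat F_j=\mathbb E[h_jF(h)]$. Then $\mathbb E\|\sum_jh_j\hat F_j\|=O(\log 2n)$.

### 7.2 Upper Bound: Proof of Theorem 2, Item 1

Put

$$m_0=\mathrm{Sdim}_\epsilon,\qquad L=\ln(3km/\beta),\qquad \Gamma=C_0L^2\epsilon m_0,$$

where $C_0$ is a large constant. The notation $\tilde O$ hides absolute constants and fixed powers of $L$. Note that $1/\epsilon$, $1/\alpha$ and $m_0$ are all $O(m)$.

By Lemma 1 and Definition 2, if $|Y|\le2^d$ and $\gamma\ge4\epsilon$, then

$$\mathrm{conv}(Y)\text{ is covered by at most }2^{\Gamma\sqrt d/\gamma}\text{ cubes of radius }\gamma. \tag{1}$$

Taking $Y=\mathcal X$ and $\gamma=1/3$ gives $\log|\mathcal X|\le9\Gamma^2$. Below we always have $1\le d\le\log|\mathcal X|$, and hence

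$$d\le k,\qquad \sqrt d\le3\Gamma. \tag{2}$$

Let $d_0=C_1L^2$ for a sufficiently large constant $C_1$.

**Proposition 1 (Decomposition).** Let $Y\subseteq\mathcal X$ with $|Y|\le2^d$, let $\mu$ be a distribution on $Y$, and put $s=m_0\sqrt d$. There is a set $Z\subseteq Y$ with $\mu(Z)\le1/16$, and a decomposition $x=\pi(x)+u(x)+v(x)$ of the points $x\in Y\setminus Z$, such that:

1. If $d>d_0$, then $\pi$ maps into $Y$ and takes at most $2^{d/3}$ values. If $d\le d_0$, then $\pi$ is a constant vector in $[0,1]^k$.
2. There are Euclidean vectors with $u_q(x)=\langle w_q,z(x)\rangle$, $\|z(x)\|_2\le1$ and $\|w_q\|_2=\tilde O(\Gamma)$.
3. We have $\|v(x)\|_\infty=\tilde O(\Gamma/\sqrt d)$, and $\sum_{x\notin Z}\mu(x)v_q(x)^2=\tilde O(\Gamma^2/s)$ for every $q$.

The sanitizer makes at most $Q=O(L^3)$ calls to subroutines. Call a subroutine *admissible* if it is $(\alpha/Q,\beta/Q)$-private and its accuracy guarantee fails with probability at most $1/(mQ)$. Write $S(F)$ for the number of records of $S$ in a set $F$.

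**Proposition 2 (The game).** Let $|Y|\le2^d$ and $1/(2m)\le\zeta\le1$. Suppose each distribution $\mu$ on $Y$ is publicly assigned a family $\mathcal F(\mu)$ of $O(kL)$ subsets of $Y$, and a set $Z(\mu)$ of $\mu$-measure at most $1/16$.

There is an admissible algorithm that, given $S\in Y^m$, outputs $J\le1+\log m$ triples $(Y_j,\mu_j,m_j)$. Here $\mu_j$ is a distribution on $Y$, $0\le m_j\le m$, and the sets $Y_j\subseteq Y\setminus Z(\mu_j)$ are disjoint. For some $\Lambda=\tilde O(\sqrt d/(\alpha\zeta))$, it guarantees that at most $\Lambda$ records lie outside $\bigcup_jY_j$, and that

$$|S(F\cap Y_j)-m_j\mu_j(F\cap Y_j)|\le\zeta\,m_j\mu_j(F\cap Y_j)+\Lambda\qquad\text{for all } j \text{ and } F\in\mathcal F(\mu_j). \tag{3}$$

We first derive the upper bound from these propositions and then prove them.

#### 7.2.1 The sanitizer

**Releasing small counts.** Put $\xi=\sqrt d/\alpha$. Suppose a public family of $O(k)$ sets satisfies $S(F)\le c$ for a known $0<c\le m$. Apply Proposition 2 with this family for every $\mu$, with $Z=\emptyset$, and with $\zeta=\min\{1/2,\sqrt{\xi/c}\}$.

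The estimate $\hat S(F)=\sum_jm_j\mu_j(F\cap Y_j)$ differs from $S(F)$ by at most $\zeta\hat S(F)+(J+1)\Lambda$. Since $\zeta\le1/2$, this implies

$$|\hat S(F)-S(F)|\le2\zeta c+2(J+1)\Lambda=\tilde O\big(\sqrt{c\,\xi}+\xi\big). \tag{4}$$

**Binary digits.** Let $a=\tilde O(\Gamma/\sqrt d)$ and $V=\tilde O(\Gamma^2/s)$ be the two bounds in Item 3 of Proposition 1, and put $a_l=2^{-l}a$. Expanding $|v_q(x)|/a$ in binary gives sets $F^\pm_{q,l}\subseteq Y\setminus Z$, for $0\le l\le O(L)$, such that

$$\Big|v_q(x)-\sum_la_l\big(\mathbf 1[x\in F^+_{q,l}]-\mathbf 1[x\in F^-_{q,l}]\big)\Big|\le\frac1m.$$

On $F^\pm_{q,l}$ we have $|v_q|\ge a_l$, so $\mu(F^\pm_{q,l})\le V/a_l^2$. Let $\mathcal F(\mu)$ be the family of these sets, and let $Z(\mu)$ be the set $Z$ of Proposition 1.

> **The sanitizer.** Start with $Y=\mathcal X$ and $d=\log|\mathcal X|$. Repeat:
>
> 1. Run Proposition 2 with $\zeta=1$. Let $\pi^j,u^j,v^j$ be the decomposition for $\mu_j$.
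> 2. For each $j$, estimate the sum of $u^j(x)$ over the records in $Y_j$, by adding Gaussian noise to the sum of their vectors $z(x)$.
> 3. For each $j$ and $l$, release the counts of the sets $F^\pm_{q,l}\cap Y_j$ using (4). Combine them to estimate the sum of $v^j(x)$ over the records in $Y_j$.
> 4. If $d\le d_0$, estimate $\sum_jS(Y_j)\pi^j$ by adding Laplace noise to each $S(Y_j)$. Output the total of all estimated sums divided by $m$, clipped to $[0,1]^k$, and stop.
> 5. Otherwise replace each record $x\in Y_j$ by $\pi^j(x)$, and each remaining record by a fixed point of $Y$. Let the new $Y$ consist of this point and the ranges of the $\pi^j$. Halve $d$.

The new domain has at most $J2^{d/3}+1\le2^{d/2}$ points, as required. There are $O(L)$ iterations, and each makes $O(L^2)$ calls. We calibrate every call to be admissible.

**Privacy.** Given the earlier outputs, the current sample is obtained by applying a public map to each original record. Neighbouring samples therefore still differ in at most one entry. Composition gives $(\alpha,\beta)$-privacy.

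**Accuracy.** With probability at least $1-1/m$, all calls succeed. In one iteration, the contributions to the $\ell_\infty$ error of the sum are then as follows.

- The records outside $\bigcup_jY_j$ contribute $\tilde O(\xi)=\tilde O(\Gamma/\alpha)$, by (2).
- Steps 2 and 4 contribute $\tilde O(\Gamma/\alpha)$.
- In Step 3, inequality (3) lets us take $c=\min\{m,\ 2mV/a_l^2+\tilde O(\xi)\}$. After multiplication by $a_l$, the error (4) becomes
$$\tilde O\big(\sqrt{mV\xi}+a\xi\big)=\tilde O\Big(\Gamma\sqrt{m/(\alpha m_0)}+\Gamma/\alpha\Big).$$
Truncating the binary expansion adds at most 1.

Since $m\ge m_0/\alpha$, the total over all iterations is $\tilde O\big(\Gamma\sqrt{m/(\alpha m_0)}\big)$. Dividing by $m$ gives $\tilde O\big(\epsilon\sqrt{m_0/(\alpha m)}\big)$. The failure event adds at most $1/m$, which is absorbed because $\epsilon m_0\ge1/2$. ∎

#### 7.2.2 Proof of Proposition 1

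For a set $T$ of $n\le s$ queries, let $K_T$ be the projection of $\mathrm{conv}(Y)-\mathrm{conv}(Y)$ onto $\mathbb R^T$. Apply (1) with $\gamma=\Gamma\sqrt d/n\ge4\epsilon$. It shows that $K_T$ is covered by $4^n$ cubes of side $4\gamma$, so

$$\mathrm{vol}(K_T)^{1/n}\le16\,\Gamma\sqrt d/n. \tag{5}$$

Let $r=\lfloor\log s\rfloor=O(L)$. We treat $d>d_0$ first, and put $t=d/d_0\ge1$.

Let $x\sim\mu$. A *hint* is a random variable $h$ jointly distributed with $x$, and its *cost* is $I(x;h)$. Given a hint, let $x'$ be a conditionally independent copy of $x$ given $h$, and put $\delta=x-x'$. Thus $(x',h)$ has the same law as $(x,h)$. We will extend the hint several times, and $x'$ and $\delta$ always refer to the current hint.

For a real random variable $g$, define the norm

$$\|g\|_{(n)}=\sup\{\mathbb E[\psi g]:\ |\psi|\le1,\ \mathbb E\psi^2\le t/n\}.$$

It depends only on the law of $g$, since $\psi$ may be replaced by $\mathbb E[\psi\mid g]$. It is nonincreasing in $n$. For every $a>0$,

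$$\mathbb E|g|\le\sqrt n\,\|g\|_{(n)},\qquad \mathbb E\big[g^2\mathbf 1_{|g|\le a}\big]\le a\|g\|_{(n)}+\frac nt\|g\|_{(n)}^2. \tag{6}$$

For the first inequality take $\psi=\mathrm{sign}(g)/\sqrt n$. For the second, put $g_a=g\mathbf 1_{|g|\le a}$ and take $\psi=g_a/\max\{a,\sqrt{(n/t)\mathbb Eg_a^2}\}$.

**Step 1: A cheap hint leaves nearly low-rank uncertainty.** Let $b=C_2L\Gamma\sqrt d$, where $C_2$ is a large constant.

**Lemma 3.** For every integer $1\le n\le s$ there are a hint $h$ of cost at most $t$, a $k\times k$ matrix $P$ of rank less than $n$, and a function $f$, such that every coordinate of $g=x-Px-f(h)$ satisfies $\|g_q\|_{(n)}\le b/n$.

*Proof.* We choose queries $q_j$ and random signs $h_j$ one at a time. At step $j$, look for a query $q_j$ and a function $\psi_j(x,h_{<j})$ satisfying

$$|\psi_j|\le1,\qquad\mathbb E\psi_j^2\le t/n,\qquad\mathbb E[\psi_j\mid h_{<j}]=0,$$

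$$\mathbb E[\psi_jx_{q_i}]=0\ \text{ for all }i<j,\qquad\mathbb E[\psi_jx_{q_j}]>b/n.$$

The query $q_j$ does not depend on the values of the signs. If such a pair exists, draw $h_j\in\{\pm1\}$ with conditional mean $\psi_j(x,h_{<j})$ given $(x,h_{<j})$. Then $h_j$ is uniform given $h_{<j}$. Bounding relative entropy by the $\chi^2$-divergence gives $I(x;h_j\mid h_{<j})\le\mathbb E\psi_j^2\le t/n$.

Suppose that $n$ steps succeed, and let $T=\{q_1,\dots,q_n\}$. The matrix

$$H_{ij}=\mathbb E[x_{q_i}h_j]=\mathbb E[x_{q_i}\psi_j]$$

is triangular, and $\det H>(b/n)^n$. Its columns are the coefficients $\hat F_j$ of the function $F(h)=\mathbb E[x_T\mid h]-\mathbb Ex_T$, which takes values in $K_T$. In particular $K_T$ has nonempty interior and is the unit ball of a norm $\|\cdot\|$. As $h$ is uniform on $\{\pm1\}^n$, Lemma 2 gives $\mathbb E\|Hh\|\le B$ for some $B=O(L)$.

Let $y$ be uniform in $[-1,1]^n$. Randomly rounding $y$ to a sign vector and applying Jensen's inequality gives $\mathbb E\|Hy\|\le B$. So $H$ maps at least half of the cube into $2BK_T$, and

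$$(2B)^n\,\mathrm{vol}(K_T)\ge2^{n-1}\det H>(b/n)^n.$$

For large $C_2$ this contradicts (5).

Hence some step $j\le n$ fails. Let $h=h_{<j}$, which costs at most $t$. Let $\mathcal V$ be the linear span of $x_{q_1},\dots,x_{q_{j-1}}$ and of all functions of $h$. By finite-dimensional duality, the $\|\cdot\|_{(n)}$-distance from $x_q$ to $\mathcal V$ is the maximum of $\mathbb E[\psi x_q]$ over all $\psi\perp\mathcal V$ with $|\psi|\le1$ and $\mathbb E\psi^2\le t/n$. Since the step failed, this is at most $b/n$ for every $q$. Nearest points in $\mathcal V$ define the rows of $P$ and the coordinates of $f$. ∎

We also need a crude uniform bound. By (6), $\mathbb E|g_q|\le b$, so $\|g\|_\infty>kdb$ with probability at most $1/d$. Append $x$ itself to the hint on this event, and a blank symbol otherwise. The appended variable has entropy less than $2\le2t$.

Do this for $n=2^i$, $i=0,\dots,r$, drawing the hints independently given $x$, and combine them. The total cost is at most $3t(r+1)$. We obtain matrices $P_0=0,P_1,\dots,P_r$.

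The vector $(I-P_i)\delta$ is a difference of two vectors distributed as the corresponding $g$. Therefore, for the combined hint and every extension of it,

$$\big\|((I-P_i)\delta)_q\big\|_{(2^i)}\le2b/2^i,\qquad\|(I-P_i)\delta\|_\infty\le2kdb. \tag{7}$$

For $1\le i\le r$ put $R_i=P_i-P_{i-1}$. This matrix has rank at most $2^{i+1}$, and (7) gives

$$\|(R_i\delta)_q\|_{(2^i)}\le6b/2^i. \tag{8}$$

**Step 2: Removing heavy tails.** Fix $i\ge1$. Write $R=R_i$, $n=2^i$ and $U_0=b^2/(nt)$. For the current hint, let

$$\Sigma=\mathbb E[(R\delta)(R\delta)^\top],\qquad U=\max_q\Sigma_{qq}.$$

Append $Rx+G$ to the hint, where $G\sim N(0,\frac nt\Sigma)$ is independent of everything else. The vector $Rx-\mathbb E[Rx\mid h]$ has covariance $\Sigma/2$. Comparing with a Gaussian centred at $\mathbb E[Rx\mid h]$ shows that the added cost is at most $\frac{t}{4n}\mathrm{rank}(\Sigma)\le t$.

For the new hint and all its extensions, $R\delta=G'-G$, where $G'=(Rx+G)-Rx'$ has the same law as $G$. So each coordinate of $R\delta$ is a difference of two centred Gaussians of variance at most $nU/t$. With $a=C_3\sqrt{LnU/t}$ and $C_3$ large, Gaussian tail bounds give

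$$\Pr[\|R\delta\|_\infty>a]\le\frac1{1000r},\qquad\mathbb E\big[(R\delta)_q^2\,\mathbf 1_{|(R\delta)_q|>a}\big]\le U/4. \tag{9}$$

By (6), (8) and (9), the new value of $U$ is at most

$$6C_3\sqrt{LUU_0}+36U_0+U/4.$$

This is at most $U/2$ unless $U=O(LU_0)$. By (7), initially $U/U_0\le16k^2d^2nt=e^{O(L)}$. Thus $O(L)$ repetitions bring $U$ down to $O(LU_0)$. One more repetition gives the first bound in (9) with $a=O(Lb/t)$.

Do this for every $i$. The total cost is $O(L^2t)$, with an implied constant independent of $C_1$. We choose $C_1$ so that the cost is at most $d/10^5$ and $d_0\ge10^5$.

The hint is now final. Note that $b/t=\tilde O(\Gamma/\sqrt d)$ and $b^2/t=\tilde O(\Gamma^2)$. For some $a=\tilde O(\Gamma/\sqrt d)$, the event

$$\mathcal E=\{\|R_i\delta\|_\infty\le a\text{ for all }i\}$$

has probability at least $0.999$.

**Step 3: Decomposing $\delta$.** Put $u=P_r\delta=\sum_iR_i\delta$ and $v=\delta-u$. On $\mathcal E$, by (2), we have $\|v\|_\infty\le1+ra=\tilde O(\Gamma/\sqrt d)$. Now (6), (7) and (8) give

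$$\mathbb E[v_q^2\mathbf 1_{\mathcal E}]=\tilde O(\Gamma^2/s),\qquad\mathbb E[(R_i\delta)_q^2\mathbf 1_{\mathcal E}]=\tilde O(\Gamma^2/2^i). \tag{10}$$

Define

$$\Sigma_i=\mathbb E[(R_i\delta)(R_i\delta)^\top\mathbf 1_{\mathcal E}],\qquad z_i=2^{-i/2}\Sigma_i^{-1/2}R_i\delta,$$

using the pseudoinverse. Then $\mathbb E[\|z_i\|_2^2\mathbf 1_{\mathcal E}]=2^{-i}\mathrm{rank}(\Sigma_i)\le2$. Almost surely on $\mathcal E$,

$$u=\sum_i2^{i/2}\Sigma_i^{1/2}z_i,$$

and by (10) every row of $2^{i/2}\Sigma_i^{1/2}$ has norm $\tilde O(\Gamma)$. On the part of $\mathcal E$ where $\sum_i\|z_i\|_2^2\le2000r$, concatenating and rescaling the $z_i$ puts $u$ in the form required by Item 2. By Markov's inequality, the rest of $\mathcal E$ has probability at most $0.001$.

**Step 4: From a coupling to a map.** Let $\rho(x,x')$ be the density of the law of $(x,x')$ with respect to $\mu\otimes\mu$. By data processing, $\mathbb E\ln\rho=I(x;x')\le d/10^5$. The negative part of $\ln\rho$ has expectation at most $\mathbb E[1/\rho]\le1$. Markov's inequality gives $\Pr[\rho>2^{d/8}]\le0.001$.

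Call a pair $(x,x')$ *good* if $\mathcal E$ holds, $\sum_i\|z_i\|_2^2\le2000r$, and $0<\rho\le2^{d/8}$. These conditions depend only on the pair, and they hold with probability at least $0.99$. Let $Z$ consist of the points of $\mu$-measure zero and the points with $\Pr[\text{good}\mid x]<1/2$. Then $\mu(Z)\le0.02$.

Map each $x\notin Z$ with $\mu(x)>1/s$ to itself, with $u=v=0$. Divide the other points of $Y\setminus Z$ into at most $s+1$ groups of measure at most $2/s$ each. For each group, independently draw a list of $\lceil2^{d/4}\rceil$ i.i.d. points from $\mu$.

A point $x$ scans the list of its group, and accepts an entry $x'$ with probability $2^{-d/8}\rho(x,x')\mathbf 1[(x,x')\text{ is good}]$. Let $\pi(x)$ be the first accepted entry, and decompose $x-\pi(x)$ as in Step 3. Each entry is accepted with probability at least $2^{-d/8-1}$. So the probability that some point accepts nothing is at most $2^d\exp(-2^{d/8-1})<1/4$.

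Given acceptance, $\pi(x)$ has the law of $x'$ conditioned on $x$ and on the pair being good. Count points that accept nothing as having $v=0$. Then

$$\mathbb E\sum_x\mu(x)v_q(x)^2\le2\,\mathbb E[v_q^2\mathbf 1_{\mathcal E}]=\tilde O(\Gamma^2/s).$$

The groups contribute independent nonnegative terms to this sum, each at most $\tilde O(\Gamma^2/s)$. By a Chernoff bound and a union bound, with probability at least $3/4$ the sum is $\tilde O(\Gamma^2/s)$ for all $q$.

Fix an outcome for which both conclusions hold. The range of $\pi$ has size at most $s+(s+1)\lceil2^{d/4}\rceil$. This is at most $2^{d/3}$, since $\log s=O(L)$ and $d>C_1L^2$. This proves the proposition for $d>d_0$.

**The case $d\le d_0$.** No hint is needed. Set $\pi(x)=\mathbb E_\mu x$ and $\delta=x-\pi(x)$. For $n\le s$, greedily select queries $q_j$ such that $\delta_{q_j}$ is at $L_2(\mu)$-distance more than $\sigma=8\Gamma\sqrt{d/n}$ from the span of its predecessors.

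Suppose $n$ queries are selected, forming a set $T$. Let $\psi_1,\dots,\psi_n$ be the Gram–Schmidt orthonormalization of the $\delta_{q_j}$. The matrix $H_{ij}=\mathbb E[\delta_{q_i}\psi_j]$ is triangular with $\det H>\sigma^n$. For $y\in[-1,1]^n$ we have

$$Hy=\mathbb E\Big[\delta_T\sum_jy_j\psi_j\Big]\in\sqrt n\,K_T,$$

because $\delta_T\in K_T$ and $\mathbb E|\sum_jy_j\psi_j|\le\sqrt n$. Thus $\mathrm{vol}(K_T)^{1/n}>2\sigma/\sqrt n$, contradicting (5).

So fewer than $n$ queries are selected. For $n=2^i$, projecting onto their span gives a matrix $P_i$ of rank less than $2^i$ with

$$\mathbb E((I-P_i)\delta)_q^2\le64\Gamma^2d/2^i=\tilde O(\Gamma^2/2^i).$$

Hence (10) holds with $\mathcal E$ the whole space. Step 3 then gives Item 2 and the variance bound in Item 3, outside a set $Z$ of measure at most $0.001$. Finally, Item 2 implies $\|v\|_\infty\le1+\tilde O(\Gamma)$, which is $\tilde O(\Gamma/\sqrt d)$ because $d\le d_0$. ∎

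#### 7.2.3 Proof of Proposition 2

Let $C$ be a large constant, and put

$$R=\lceil64(d+1)/\zeta^2\rceil+1,\qquad\alpha_0=\frac{\alpha}{CL^6\sqrt R},\qquad\Lambda_0=\frac{CL}{\alpha_0},\qquad\Lambda=16\Lambda_0.$$

The algorithm works in phases. In phase $j$, let $W=Y\setminus\bigcup_{i<j}Y_i$ and $N=m2^{1-j}$. We maintain the invariant $S(W)\le N$, and stop when $N<\Lambda$ or $W$ is empty.

The generator begins each phase with the uniform distribution $p$ on $W\cup\{\bot\}$, where $\bot$ is a dummy point. Let $\mu$ be $p$ conditioned on $W$. A phase consists of rounds of the following form. If a phase has not ended after $R$ rounds, the algorithm halts.

> **One round.**
>
> 1. Set $A=W$ and $\phi\equiv0$. The test sets are $Z(\mu)$ and the sets $F\setminus Z(\mu)$ for $F\in\mathcal F(\mu)$.
> 2. The discriminator cycles through the test sets $F$ and the signs $\sigma=\pm1$. With $F'=F\cap A$, it computes
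> $$D=\sigma\big(S(F')-Np(F')\big)-\zeta Np(F').$$
> The test *fires* with probability $1/(1+e^{-\alpha_0(D-\Lambda_0)})$. If it fires, set $\phi=\sigma$ on $F'$, remove $F'$ from $A$, and discard $F$. Continue until a whole cycle has no firing.
> 3. Add Laplace noise of scale $1/\alpha_0$ to $S(W\setminus A)$. If the result is at most $3N/16$, end the phase with $Y_j=A\setminus Z(\mu)$, $\mu_j=\mu$ and $m_j=Np(W)$.
> 4. Otherwise the generator multiplies $p$ by $e^{\zeta\phi/2}$ and normalizes.

**Privacy.** Consider one round on neighbours $S,S'$, where a record $x$ is replaced by $x'$. Call a test *affected* if $F'$ contains $x$ or $x'$. Other tests behave identically on the two samples. At most two affected tests fire, because firing removes $F'$ from $A$.

Let $\rho_i$ be the conditional firing probability of the $i$-th affected test under $S$. A firing multiplies the likelihood ratio of $S$ to $S'$ by at most $e^{\alpha_0}$. A non-firing multiplies it by at most $1+(e^{\alpha_0}-1)\rho_i\le e^{2\alpha_0\rho_i}$.

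The running product of $e^{\rho_i/2}\,2^{-\mathbf 1[\text{test }i\text{ fires}]}$ is a supermartingale. Hence $\mathbb E\exp(\sum_i\rho_i/2)\le4$, and $\sum_i\rho_i\le2\ln(4/\beta_0)$ except with probability $\beta_0$.

Take $\beta_0=\beta/(2QR(1+\log m))$. Including the Laplace step, a round is $(O(\alpha_0L),\beta_0)$-private. Advanced composition over at most $R(1+\log m)$ rounds gives $(\alpha/Q,\beta/Q)$-privacy.

**Utility.** There are $e^{O(L)}$ tests in total. So, except with probability $1/(mQ)$, every firing test has $D\ge0$, every non-firing test has $D\le2\Lambda_0$, and every Laplace variable has magnitude at most $\Lambda_0\le N/16$. Assume this event.

Let $p^*$ give mass $S(\{x\})/N$ to each $x\in W$ and the remaining mass to $\bot$. Consider a round that does not end the phase. The removed set $O=W\setminus A$ has $p^*(O)\ge1/8$. Summing over the disjoint sets $F'$ that fired gives

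$$g:=p^*(\phi)-p(\phi)=\sum_{F'}|p^*(F')-p(F')|\ge\zeta\,p(O).$$

Consequently $p^*(O)\le p(O)+g\le2g/\zeta$. The update decreases $\mathrm{KL}(p^*\|p)$ by

$$\frac\zeta2p^*(\phi)-\ln p(e^{\zeta\phi/2})\ge\frac\zeta2g-\frac{\zeta^2}4p(O)\ge\frac{\zeta g}4\ge\frac{\zeta^2}{64}.$$

The divergence is initially at most $d+1$, so the phase ends within $R$ rounds.

In the final round, the last cycle has no firing, and every discarded set is disjoint from $A$. This gives (3). It also gives $S(Z(\mu)\cap A)\le2N/16+2\Lambda_0\le N/4$. Since $S(W\setminus A)\le N/4$, at most $N/2$ records pass to the next phase. This maintains the invariant, so fewer than $\Lambda$ records remain at the end. ∎

### 7.3 Lower Bound: Proof of Theorem 2, Item 2

Restrict all points to the $n$ shattered queries, and keep one point of $Y$ for each restriction. This can only strengthen the claimed bound. Thus $Y\subseteq\{0,1\}^n$ and $1\le d:=\log|Y|\le n$.

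Let $c\in\mathbb R^n$ be the vector of witnesses from Definition 1, and let $\bar S$ denote the mean of a sample. We may assume $M(S)\in[0,1]^n$. The hypothesis says that $\mathbb E\|M(S)-\bar S\|_2\le\epsilon\sqrt n$.

**The distributions.** Define

$$\Phi(\lambda)=\ln\frac1{|Y|}\sum_{x\in Y}e^{\langle\lambda,x-c\rangle},\qquad\kappa=\frac{n\gamma^2}d,\qquad\tau=\frac{4d}{n\gamma}.$$

Shattering implies $\Phi(\lambda)\ge\gamma\|\lambda\|_1-d$. For $\theta\in\mathbb R^n$, let $\lambda(\theta)$ minimize the strongly convex function $\frac12\|\lambda-\theta\|_2^2+\Phi(\lambda)/\kappa$. Let $p_\theta(x)\propto e^{\langle\lambda(\theta),x\rangle}$ on $Y$. Write its mean as $c+a(\theta)$ and its covariance as $\Sigma$. Then

$$a=\nabla\Phi(\lambda),\qquad\theta=\lambda+a/\kappa.$$

The Jacobian of $\lambda(\theta)$ is $(I+\Sigma/\kappa)^{-1}$. The score is therefore

$$\psi(x)=\nabla_\theta\ln p_\theta(x)=(I+\Sigma/\kappa)^{-1}(x-c-a).$$

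It has mean zero and covariance $\Sigma(I+\Sigma/\kappa)^{-2}\preceq\kappa I$, whatever $\Sigma$ is. Draw $\theta\sim N(0,\tau^2I)$, and then draw $S=(x_1,\dots,x_m)$ i.i.d. from $p_\theta$.

**Accuracy forces correlation with $\theta$.** Since $\Phi$ is convex and $\Phi(0)=0$, we have $\langle\lambda,a\rangle\ge\Phi(\lambda)$. Hence

$$\langle\theta,a\rangle\ge\gamma\|\lambda\|_1-d+\frac{\|a\|_2^2}\kappa\ge\gamma\|\theta\|_1-d+\frac{\|a\|_2^2-\gamma\|a\|_1}\kappa\ge\gamma\|\theta\|_1-\frac{5d}4.$$

As $\gamma\,\mathbb E\|\theta\|_1=4d\sqrt{2/\pi}$, we get $\mathbb E\langle\theta,a\rangle\ge d$. By accuracy,

$$\mathbb E\langle\theta,M(S)-c\rangle\ge d-\epsilon\sqrt n\,\mathbb E\|\theta\|_2\ge d-\epsilon n\tau\ge d/2. \tag{11}$$

**Privacy limits it.** Gaussian integration by parts gives

$$\mathbb E\langle\theta,M(S)-c\rangle=\tau^2\sum_{i=1}^m\mathbb E\langle M(S)-c,\psi(x_i)\rangle. \tag{12}$$

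Fix $\theta$ and $i$. Form $S'$ by replacing $x_i$ with a fresh draw from $p_\theta$, and put

$$X=\langle M(S)-\bar S',\psi(x_i)\rangle,\qquad X'=\langle M(S')-\bar S',\psi(x_i)\rangle.$$

Since $x_i$ is independent of $S'$, we have $\mathbb E\langle M(S)-c,\psi(x_i)\rangle=\mathbb EX$. For the same reason, $\mathbb EX'=0$ and $\mathbb E|X'|\le\epsilon\sqrt{n\kappa}$. Both $|X|$ and $|X'|$ are at most $\sqrt n\|\psi(x_i)\|_2$, and $\mathbb E\|\psi(x_i)\|_2\le\sqrt{n\kappa}$.

Condition on $(S,S')$ and apply privacy separately to the positive and negative parts. Averaging gives

$$\mathbb EX\le\mathbb EX'+(e^\alpha-1)\mathbb E|X'|+2\beta\sqrt n\sqrt{n\kappa}\le2\sqrt{n\kappa}\,(\alpha\epsilon+\beta\sqrt n).$$

Combining this with (11) and (12), and substituting the values of $\kappa$ and $\tau$, yields

$$\frac{\gamma n}{\sqrt d}\le64m\,(\alpha\epsilon+\beta\sqrt n).$$

Finally, $64m\beta\le\gamma/2$ and $\sqrt n\le n/\sqrt d$. So the term involving $\beta$ is at most half of the left side, and the bound follows.

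If the error is measured against $p_{real}$, use the same proof with $\bar S$ and $\bar S'$ replaced by $c+a(\theta)$. ∎

### 7.4 Proof of Theorem 1 and Corollary 1

Item 1 of Theorem 1 follows from Item 1 of Theorem 2 and the bound $\mathrm{Sdim}_\epsilon\le k/\epsilon$.

Taking the supremum over $Y$ and $\gamma$ in Item 2 of Theorem 2 shows that error $\epsilon$, with $\beta\le\epsilon/(16m)$, requires

$$m\ge\frac{\mathrm{Sdim}_{8\epsilon}}{16\alpha}. \tag{13}$$

It remains to prove that

$$\mathrm{Sdim}_\epsilon\le\mathrm{Sdim}_{8\epsilon}\cdot\log^{O(1)}(k/\epsilon). \tag{14}$$

Apply Item 1 of Theorem 2 at scale $8\epsilon\le1/12$, with $\alpha=1$ and $\beta=\epsilon^2/(128k)$. It gives a sanitizer with error $\epsilon/8$ on some number $m'\le\mathrm{Sdim}_{8\epsilon}\log^{O(1)}(k/\epsilon)$ of records. If $m'\ge k/\epsilon$, then $m'\ge\mathrm{Sdim}_\epsilon$. Otherwise $\beta\le(\epsilon/8)/(16m')$, so (13) applies at error $\epsilon/8$ and gives $m'\ge\mathrm{Sdim}_\epsilon/16$. In both cases (14) follows, and with it Item 2 of Theorem 1.

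For DP-SDGs, the upper bound follows by running the sanitizer with a smaller constant in its error, since $\mathbb E\,\mathrm{IPM}_{\mathcal D}(p_S,p_{real})=O(\sqrt{\log(2k)/m})$. The lower bound follows from the last sentence of Theorem 2, together with the $\Omega(1/\epsilon^2)$ samples needed to estimate the mean of one nonconstant query.

Finally, the hypothesis of Corollary 1 already implies (13), because Item 2 of Theorem 2 uses only root-mean-square error on a subclass. Combining (13) and (14) with Item 1 of Theorem 1 proves the corollary. ∎

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[2] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[3] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.

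[4] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. *J. ACM*, 2013.

[5] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.

[6] O. Bousquet, R. Livni, S. Moran. Synthetic data generators: sequential and private. arXiv:1902.03468.

[7] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.

[8] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

[9] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[10] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

[11] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

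[12] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[13] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[14] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

[15] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.

[16] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: privately answering statistical queries with relative error. *COLT*, 2025.

[17] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

[18] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[19] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

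[20] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inform. Theory*, 2010.

[21] X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. *STOC*, 2025.

[22] A. Nikolov. An improved private mechanism for small databases. *ICALP*, 2015.

[23] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[24] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[25] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, 2017.
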